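# Exact risk certificates for stable algorithms that overfit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Hilbert space valued learning algorithm with Gaussian randomization, and let $\gamma$ be its sensitivity to one example divided by the randomization scale. Known stability bounds become tight only when $\gamma\to0$. Already for constant $\gamma$, the training error and cross-validation can both be far from the risk. We show that the risk can nevertheless be recovered from the training sample alone. At every sample size and for every distribution, this is possible when $\gamma=o(\sqrt{\log n})$. If at most $k\le\sqrt n$ eigenvalues of the feature covariance exceed $1/n$, the range extends to $\sqrt{n/k}$, which is optimal up to a logarithm. For every distribution and all but a vanishing fraction of sample sizes, the condition is exactly $\gamma=o(\sqrt n)$. In particular we obtain a distribution-free, asymptotically exact certificate for the randomized SVM with any fixed value of $C$.

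## 1 Introduction

A self-bounding algorithm (Freund, 1998) returns a predictor together with a certificate of its risk, both computed from the same data. Rivasplata, Parrado-Hernández, Shawe-Taylor, Sun and Szepesvári (2018) obtained such certificates from the stability of the learned weight vector, by applying the PAC-Bayes theorem with a prior centered at the expected weight. Their experiments also show the limit of the method. For the Support Vector Machine (SVM), the bound becomes loose once the parameter $C$ is of order one.

A sharper generalization bound cannot remove this limit, because for such $C$ the SVM can really overfit. A certificate, however, need not be close to the training error. It only needs to be close to the risk. We therefore ask how sensitive an algorithm may be before its risk can no longer be read from its own training sample.

The answer lies far beyond the range in which stability implies generalization. We give two estimators, neither of which withholds an example from the learner or uses unlabeled data. The first behaves like the training error along the leading principal directions of the features, and like leave-one-out along the others. The second follows the Fourier transform of the margin distribution as the sample grows. It needs uniform convergence only over the *updates* of the algorithm, whose norm may be much smaller than that of the hypothesis. We also prove lower bounds against all estimators.

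Our work belongs to the study of estimability begun by Gastpar et al. (2024a,b). Section 3 discusses the closest results.

## 2 Main Results

The examples $Z_i=(X_i,Y_i)\in\mathcal X\times\{-1,1\}$ are i.i.d. with unknown law $P$, and $S_t=(Z_1,\dots,Z_t)$. A feature map $\varphi$ takes values in the unit sphere of a separable Hilbert space $\mathcal H$. Put $V_i=Y_i\varphi(X_i)$ and let $V$ be an independent copy. The operator $\Sigma=\mathbb E[V\otimes V]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, which sum to one.

An algorithm $\mathsf A$ is a measurable map from samples to $\mathcal H$, and $W_t=\mathsf A(S_t)$. Write $\bar\Phi$ for the standard normal tail function and $\phi$ for the density. The linear classifier with a weight drawn from $\mathcal N(w,\sigma^2I)$ has average 0-1 risk
$$R(w)=\mathbb E\,\bar\Phi(\langle w,V\rangle/\sigma)$$
(Rivasplata et al., 2018, Appendices B and E). Our target is the random variable $R_t=R(W_t)$. The letters $c,c'$ denote positive absolute constants that may change from line to line.

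**Definition 1.** The *deletion sensitivity coefficients* of $\mathsf A$ are
$$\beta_n=\sup_{z_{1:n}}\ \max_{i\le n}\ \|\mathsf A(z_{1:n})-\mathsf A(z_{1:i-1},z_{i+1:n})\|.$$

The replace-one coefficients of Rivasplata et al. are at most $2\beta_n$. We assume no convexity, continuity or symmetry of $\mathsf A$.

### 2.1 A certificate at every sample size

Let $n\ge2$, $n_0=\lfloor n/2\rfloor$ and $\tau=20\log(n)/n_0$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the eigenvalues of $\hat\Sigma=\frac1{n_0}\sum_{i\le n_0}V_i\otimes V_i$. Choose $\hat k\ge1$ to minimize $k(\hat\lambda_{k+1}+\tau)$, and call the minimum $\hat\Lambda$. Let $\Pi$ project onto the $\hat k$ leading eigenvectors, omitting any with eigenvalue zero, and put $\Pi^\perp=I-\Pi$.

With $W_n^{-i}$ denoting the output on $S_n$ without $Z_i$, define
$$\tilde R_n=\frac1{n-n_0}\sum_{i>n_0}\bar\Phi\Big(\frac{\langle\Pi W_n+\Pi^\perp W_n^{-i},\,V_i\rangle}{\sigma}\Big).$$
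Its accuracy is governed by
$$\Lambda_n(P)=\min_{k\ge1}\ k\Big(\lambda_{k+1}+\frac{\log n}{n}\Big).$$
Let $\psi(a)=a\log(e/a)$ for $0<a\le1$ and $\psi(a)=1$ for $a>1$.

**Theorem 2.** *Suppose $\beta_n\le\gamma\sigma$ with $\gamma\ge1$. For every $P$,*
$$\mathbb E|\tilde R_n-R_n|\le c\,\psi\big(\gamma\sqrt{\Lambda_n(P)}\big),\qquad\text{and}\qquad\Lambda_n(P)\le\frac c{\log n}.$$

Thus $\tilde R_n$ is consistent, uniformly over distributions and algorithms, whenever $\gamma=o(\sqrt{\log n})$. The rate is much faster for common spectra. For $k$ spikes over a high-dimensional bulk, meaning $\lambda_{k+1}=O(1/n)$, it is $\gamma\sqrt{k/n}$ up to logarithms.

The proof and Markov's inequality also give an interval of observable width. With probability at least $1-\delta-1/n$, the error is at most $c\,\psi(\gamma\hat\Lambda^{1/2})/\delta$. The theorem holds for replace-one coefficients too, if $W_n^{-i}$ is computed with a fixed dummy example in place of $Z_i$.

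### 2.2 A certificate for sensitivity up to $\sqrt n$

The second estimator works over a window of sample sizes $n\le t<n+K$, where $2\le K\le n$. Fix a parameter $\gamma\ge1$ and let $s=\gamma K^2$. For each frequency $\xi>0$ put
$$\omega(\xi)=\frac{e^{-\xi^2/2}-e^{-s^2\xi^2/2}}{\pi\xi},\qquad m(\xi)=\min\Big\{K,\Big\lceil\Big(\frac{\xi\gamma}{\sqrt n}\Big)^{-4/5}\Big\rceil\Big\},\qquad\eta(\xi)=m(\xi)^{-1/2}.$$
Write $M_{t,j}=\langle W_t,V_j\rangle/\sigma$. For each $\xi$ we keep one complex weight for each of the first $n$ examples. Starting from $h_{n,j}=1$, set
$$p_t(\xi)=\frac1n\sum_{j\le n}h_{t,j}\,e^{\mathrm i\xi M_{t,j}},\qquad h_{t+1,j}=\operatorname{proj}_{\mathbb D}\Big(h_{t,j}+\eta(\xi)\big(e^{\mathrm i\xi M_{t,t+1}}-p_t(\xi)\big)e^{-\mathrm i\xi M_{t,j}}\Big),$$
where $\mathbb D$ is the closed unit disc. Let $\hat r_n=1/2$ and $\hat r_{t+1}=\hat r_t+K^{-1/2}\big(\bar\Phi(M_{t,t+1}/s)-\hat r_t\big)$. The estimate is
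$$\hat R_t=\hat r_t-\int_0^\infty\omega(\xi)\operatorname{Im}p_t(\xi)\,d\xi .$$
It is a function of $S_t$ alone.

**Theorem 3.** *Let $\mathsf A$ be any algorithm, and let $\bar\beta^2=\frac1K\sum_{t=n}^{n+K-2}\|W_{t+1}-W_t\|^2$. For every $P$ and $\delta\in(0,1)$, with probability at least $1-3\delta$,*
$$\frac1K\sum_{t=n}^{n+K-1}(\hat R_t-R_t)^2\le c\left[\Big(\frac{\gamma^2}n\Big)^{1/5}+\frac{\log^2(\gamma K)}{\sqrt K}\right]\left[\log\frac e\delta+\frac{\bar\beta^2}{\gamma^2\sigma^2}\right].$$

The quantity $\bar\beta$ is observed, so no sensitivity analysis of $\mathsf A$ is needed. If $\beta_t\le\gamma\sigma$ throughout the window and $\gamma=o(\sqrt n)$, the right-hand side vanishes as soon as $K/\log^4n\to\infty$. The estimate is then accurate at all but a vanishing fraction of the sample sizes in the window.

### 2.3 Lower bounds

**Theorem 4.** *Let $n$ exceed an absolute constant and let $\kappa\in(0,1]$. In each case below there are a feature map and an algorithm with $\sup_t\beta_t\le\gamma\sigma$ such that, for every estimator $T$, some distribution $P$ has the stated properties.*

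*(a) For $\gamma=\kappa\sqrt n$: $\ \lambda_1\le1/n$ and $\mathbb E|T(S_n)-R_n|\ge c'\kappa$.*

*(b) For an integer $1\le k\le\sqrt n$ and $\gamma=5\kappa\sqrt{n/k}$: $\ \lambda_{k+1}\le1/n$ and $\mathbb E|T(S_n)-R_n|\ge c'\kappa^3$.*

*(c) For $1\le K\le n$ and $\gamma=5\kappa\sqrt n$: $\ \frac1K\sum_{t=n}^{n+K-1}\mathbb E|T(S_t)-R_t|\ge c'\kappa^3$.*

The estimator may depend on the algorithm and the feature map in any way.

By (c), the condition $\gamma=o(\sqrt n)$ from Theorem 3 is necessary as well as sufficient. By (b), on the class $\{P:\lambda_{k+1}\le1/n\}$ Theorem 2 reaches the threshold $\sqrt{n/k}$ to within a factor $\sqrt{\log n}$. By (a), for bounded $k$ its rate on this class is minimax optimal up to logarithms. Finally, (b) with $k=\lfloor\sqrt n\rfloor$ shows that exceptional sample sizes are unavoidable once $\gamma$ is of order $n^{1/4}$.

### 2.4 Certificates for SVM with Gaussian randomization

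Let $W_t$ minimize $F_t(w)=\frac12\|w\|^2+C\sum_{i\le t}(1-\langle w,V_i\rangle)_+$.

**Corollary 5.** *For every normalized kernel and every $P$:*

*(a) Theorem 2 holds with $\gamma=\max\{1,C/\sigma\}$. For fixed $C$ and $\sigma$, therefore, $\sup_P\mathbb E|\tilde R_n-R_n|\to0$.*

*(b) Let $C\le\sigma^2n$, and take $K=n$ and $\gamma^2=\max\{1,4C/\sigma^2\}$. With probability at least $1-3\delta$,*
$$\frac1n\sum_{t=n}^{2n-1}(\hat R_t-R_t)^2\le c\,\Big(\frac{1+C/\sigma^2}n\Big)^{1/5}\log\frac e\delta .$$

In terms of the penalty $\lambda=1/(Cn)$, and for fixed $\sigma$, stability bounds require $\lambda\gg n^{-1}$. Part (b) requires only $\lambda\gg n^{-2}$.

## 3 Comparison to other bounds

### 3.1 PAC-Bayes and uniform stability bounds

By Pinsker's inequality, the main theorem of Rivasplata et al. (2018) bounds $R_n$ by the training error plus a term of order $\beta_n/\sigma+\sqrt{\log(n)/n}$, at fixed confidence. The uniform stability bounds of Bousquet and Elisseeff (2002), Feldman and Vondrák (2019) and Bousquet et al. (2020) also need $\beta_n/\sigma\to0$.

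Every bound of this form does. If the training and test features are orthonormal and $C\ge1$, all training margins of the SVM equal one and all test margins equal zero.

### 3.2 Cross-validation

Leave-one-out is consistent when the predictions are stable on average (Rogers and Wagner, 1978). In high dimensions, it has been analyzed for convex estimators with smooth losses under assumptions on the design (Rahnama Rad et al., 2020; Bellec, 2025).

Bounded $\gamma$ does not suffice for it, as a parity example in the style of Kearns and Ron (1999) shows. Let $\sigma=1$ and $Y=1$, and let $X$ be uniform on $\{1,\dots,N\}$ with $N$ even. Put
$$\varphi(x)=\frac{e_0+e_x}{\sqrt2},\qquad\chi=\prod_i(-1)^{X_i},\qquad\mathsf A(S_n)=2\sqrt2\Big(\chi e_0+2\sum_{x\in\{X_1,\dots,X_n\}}e_x\Big).$$
Then $\beta_n\le8$. As $N\to\infty$, the risk tends to $\bar\Phi(2\chi)$, while the training error is at most $\bar\Phi(2)$.

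The parity of any nonempty proper subsample is a fair sign independent of $\chi$. So hold-out estimates, and cross-validation with any number of folds, have limiting conditional mean $1/2$ given $\chi$. Like the training error, they have expected absolute error above $0.47$. Theorem 2 gives error $O(n^{-1/2}\log^{3/2}n)$ in this example.

### 3.3 Estimability and compression

Gastpar et al. (2024a,b) show that some algorithms admit no tight bound, and that algorithms with stable predictions or stable risk do admit one. The example above has neither kind of stability. Feldman et al. (2026) study the estimation of probabilities of general data-dependent events.

For stable compression schemes, Garatti and Campi (2026) bound the risk by the fraction of examples that are in the compressed set or misclassified, plus $O(n^{-1/2})$. For the SVM this counts the support vectors, whose fraction need not be close to the risk.

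To our knowledge, no consistent estimator was known for the class of algorithms with bounded $\gamma$.

## 4 Proofs

Replacing $\mathsf A$ by $\mathsf A/\sigma$, we take $\sigma=1$. We write $Pf=\mathbb Ef(V)$, and $P_m$ for the empirical measure of $m$ independent copies of $V$. Three standard results are needed.

**(ES) Efron–Stein inequality.** If $f$ is a square-integrable $\mathcal H$-valued function of independent variables, and $f_i$ does not depend on the $i$th variable, then $\mathbb E\|f-\mathbb Ef\|^2\le\sum_i\mathbb E\|f-f_i\|^2$.

**(VC) Maximal inequality.** If $E\subset\mathcal H$ is a subspace of dimension at most $k$, with $k\ge1$, and $b,g$ are fixed real functions, then
$$\mathbb E\sup_{u\in E}\big|(P_m-P)\big(b\cdot\mathbf 1[\langle u,\cdot\rangle+g>0]\big)\big|\le c\,\|b\|_{L^2(P)}\min\{1,\sqrt{k/m}\}.$$
The sets involved have VC dimension at most $k+1$, so this is the entropy bound with envelope $|b|$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1), combined with the trivial bound $2P|b|$.

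**(B) Operator Bernstein inequality** (Minsker, 2017, Section 3). Let $A_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|A_i\|\le L$ and $\|\sum\mathbb EA_i^2\|\le v$. For $x\ge\sqrt v+L/3$,
$$\Pr\Big\{\Big\|\sum A_i\Big\|>x\Big\}\le14\,\frac{\operatorname{tr}\sum\mathbb EA_i^2}{v}\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).$$

### 4.1 Proof of Theorem 2

The proof combines the centering at an expected weight of Rivasplata et al. (2018) with the dyadic conditioning of Bousquet et al. (2020). Both are applied only to $\Pi^\perp W_n$. The component $\Pi W_n$ is handled by uniform convergence.

*Step 1: the projection.* Let $\zeta_i=(\Sigma+\tau I)^{-1/2}V_i$, so that $\|\zeta_i\|^2\le1/\tau$. Apply (B) to $A_i=(\zeta_i\otimes\zeta_i-\mathbb E[\zeta_i\otimes\zeta_i])/n_0$ for $i\le n_0$. Since
$$\sum\mathbb EA_i^2\preceq\frac{\Sigma(\Sigma+\tau I)^{-1}}{n_0\tau},$$
we may take $L=v=1/(n_0\tau)$ and $x=1/2$. Outside an event of probability at most $(14/\tau)e^{-3n_0\tau/28}\le1/n$,
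$$\tfrac12(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq\tfrac32(\Sigma+\tau I).$$

Condition on $Z_1,\dots,Z_{n_0}$ satisfying these inequalities. Write $k=\hat k$, $\mu=2(\hat\lambda_{k+1}+\tau)$ and $a=\gamma\sqrt{k\mu}$. The left inequality gives
$$\mathbb E\langle\Pi^\perp w,V\rangle^2\le\mu\|w\|^2\qquad\text{for all }w\in\mathcal H.\tag{1}$$
The right inequality and the min-max principle give $k\mu=2\hat\Lambda\le c\Lambda_n(P)$.

The function $\psi$ is concave and nondecreasing, and $\psi(\gamma\sqrt{\Lambda_n(P)})\ge1/n$. It therefore suffices to bound the conditional expected error by $c\psi(a)$. We may assume $a\le1$.

*Step 2: expected weights.* Write $W=W_n$ and $I_1=\{n_0+1,\dots,n\}$. For $B\subset I_1$ let
$$W_B=\mathbb E[W\mid Z_j,\ j\notin B],\qquad U_B=\Pi^\perp W_B.$$
For $B\subset B'$, Jensen's inequality and a conditional application of (ES) give
$$\mathbb E\|W_B-W_{B'}\|^2\le\mathbb E\|W-W_{B'}\|^2\le|B'|\gamma^2.\tag{2}$$

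The vectors $W_n^{-i}$ and $W_{\{i\}}$ are within distance $\gamma$, and neither depends on $Z_i$. Since $\bar\Phi$ is 1-Lipschitz, (1) shows that replacing the first by the second in $\tilde R_n$ costs at most $\gamma\sqrt\mu\le a$ in expectation. By (1) and (2), also $\mathbb E|R(\Pi W+U_{\{i\}})-R(W)|\le a$.

For $u$ in the range of $\Pi$, define
$$G_B(u,U)=\frac1{|B|}\sum_{i\in B}\bar\Phi(\langle u+U,V_i\rangle)-R(u+U).$$
We have shown that
$$\mathbb E|\tilde R_n-R_n|\le2a+\mathbb E\sup_u\Big|\frac1{|I_1|}\sum_{i\in I_1}G_{\{i\}}(u,U_{\{i\}})\Big|.\tag{3}$$

*Step 3: chaining over blocks.* Let $m=2^q$ be the largest power of two not exceeding $k/a^2=1/(\gamma^2\mu)$. Then $1\le m\le|I_1|$. An average over $I_1$ is the mean of the averages over its subsets of size $m$. It is therefore enough to bound the last term of (3) with $I_1$ replaced by any such subset $M$.

Halve $M$ repeatedly to obtain partitions $\mathcal B_l$ into blocks of size $2^l$. Let $B^+\in\mathcal B_{l+1}$ be the parent of $B\in\mathcal B_l$. Telescoping gives
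$$\frac1m\sum_{i\in M}G_{\{i\}}(u,U_{\{i\}})=G_M(u,U_M)+\sum_{l=0}^{q-1}\frac1{|\mathcal B_l|}\sum_{B\in\mathcal B_l}\big[G_B(u,U_B)-G_B(u,U_{B^+})\big].$$

Given the examples outside $M$, the vector $U_M$ is fixed. Since $1-\bar\Phi(x)=\int\mathbf 1[x>\theta]\phi(\theta)\,d\theta$, (VC) yields
$$\mathbb E\sup_u|G_M(u,U_M)|\le c\sqrt{k/m}\le ca.$$

Given the examples outside $B$, both $U_B$ and $U_{B^+}$ are fixed. Put $b(v)=\langle U_B-U_{B^+},v\rangle$. Then
$$\bar\Phi(\langle u+U_B,v\rangle)-\bar\Phi(\langle u+U_{B^+},v\rangle)=-\int_0^1\!\!\int_{\mathbb R}b(v)\,\mathbf 1\big[\langle u+U_{B^+},v\rangle+yb(v)>\theta\big]\,\phi'(\theta)\,d\theta\,dy,$$
and $\int|\phi'|\le1$. By (1) and (2), $\mathbb E\|b\|_{L^2(P)}\le\gamma\sqrt{2^{l+1}\mu}$. Applying (VC) for each $(y,\theta)$ gives
$$\mathbb E\sup_u|G_B(u,U_B)-G_B(u,U_{B^+})|\le c\gamma\sqrt{\mu\min\{2^l,k\}}.$$
The levels with $2^l\le k$ contribute a geometric sum of at most $ca$. There are at most $1+\log_2(1/a^2)$ other levels, and each contributes at most $ca$. Hence (3) is at most $c\psi(a)$.

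*Step 4: the worst spectrum.* Since $\sum_k\lambda_k=1$,
$$\min_{k\le\sqrt n}k\lambda_{k+1}\le\Big(\sum_{k\le\sqrt n}\frac1k\Big)^{-1}\le\frac2{\log n}.$$
Thus $\Lambda_n(P)\le2/\log n+\log(n)/\sqrt n\le c/\log n$. ∎

### 4.2 Reweighting the sample near an arbitrary hypothesis

Let $f_w(v)=e^{\mathrm i\langle w,v\rangle}$. The training average of $f_w$ can be far from $Pf_w$ when $\|w\|$ is of order $\sqrt n$. The next lemma says that a single reweighting corrects it on an entire ball of radius $o(\sqrt n)$, wherever that ball is centered. The proof is in Appendix A.

**Lemma 6.** *Let $\ell=\sqrt{\log(e/\delta)}$. With probability at least $1-\delta$ over $V_1,\dots,V_n$, the following holds. For every $w_0\in\mathcal H$ there is $h^*\in\mathbb D^n$ such that*
$$\Big|\frac1n\sum_{j\le n}h_j^*f_w(V_j)-Pf_w\Big|\le\frac{80\,(\|w-w_0\|+\ell)}{\sqrt n}\qquad\text{for all }w\in\mathcal H.$$

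The weights $h^*$ depend on $P$. The estimator learns them by online gradient descent (Zinkevich, 2003). Its feedback comes from each example just before the learner uses it, as in progressive validation (Blum et al., 1999).

### 4.3 Proof of Theorem 3

*Step 1: one frequency, one interval.* Fix $\xi$ and abbreviate
$$\rho_t=Pf_{\xi W_t},\qquad y_t=f_{\xi W_t}(V_{t+1}).$$
Thus $\mathbb E[y_t\mid S_t]=\rho_t$. For $h^*\in\mathbb D^n$ define
$$p_t^*=\frac1n\sum_{j\le n}h_j^*f_{\xi W_t}(V_j),\qquad d_t=\operatorname{Re}\big[\overline{(y_t-\rho_t)}\,(p_t-p_t^*)\big].$$
All of $p_t,p_t^*,\rho_t,y_t$ lie in $\mathbb D$, so $|d_t|\le4$.

Give $\mathbb C^n$ the norm $\|h\|^2=\frac1n\sum|h_j|^2$. Projection onto $\mathbb D^n$ does not increase the distance to $h^*$, so
$$\begin{aligned}\|h_{t+1}-h^*\|^2-\|h_t-h^*\|^2&\le2\eta\operatorname{Re}\big[\overline{(y_t-p_t)}\,(p_t-p_t^*)\big]+4\eta^2\\&\le2\eta d_t-\eta|p_t-\rho_t|^2+\eta|p_t^*-\rho_t|^2+4\eta^2.\end{aligned}$$
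The set $\mathbb D^n$ has diameter 2. Summing over an interval $I$ of times gives
$$\sum_{t\in I}|p_t-\rho_t|^2\le\frac4\eta+\sum_{t\in I}\big(4\eta+|p_t^*-\rho_t|^2+2d_t\big).\tag{4}$$

*Step 2: the whole window.* Cut the window into at most $2K/m$ consecutive intervals of length at most $m=m(\xi)$. On an interval starting at $t_0$, take $h^*$ from Lemma 6 with $w_0=\xi W_{t_0}$.

The admissible $h^*$ form a compact convex set, defined by the constraints for a countable dense set of $w$. We choose its element of least norm, and set $h^*=0$ off the event of the lemma. This choice is a measurable function of $(\xi,S_{t_0})$. Hence the $d_t(\xi)$ are martingale differences.

On each interval, the Cauchy–Schwarz inequality bounds $\sum_t\|W_t-W_{t_0}\|^2$ by $(m-1)^2$ times the sum of the squared increments within that interval. On the event of Lemma 6, therefore,
$$\frac1K\sum_t|p_t^*-\rho_t|^2\le c\,\frac{(m-1)^2\xi^2\bar\beta^2+\ell^2}n.$$

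Put $x=(\xi\gamma/\sqrt n)^{-4/5}$. If $m\ge2$, then $m-1\le x$ and $m\le2x$, which gives
$$\frac{(m-1)^2\xi^2\gamma^2}n\le x^{-1/2}\le\sqrt2\,\eta.$$
If $m=1$, the left-hand side is zero. Also $1/n\le\eta$ and $1/(m\eta)=\eta$. With $H=\ell^2+\bar\beta^2/\gamma^2$, summing (4) over the intervals yields
$$\frac1K\sum_t|p_t(\xi)-\rho_t(\xi)|^2\le cH\eta(\xi)+\frac2K\sum_td_t(\xi).\tag{5}$$

*Step 3: all frequencies.* Differentiation in $x$ verifies the identity
$$\bar\Phi(x)=\frac12-\frac1\pi\int_0^\infty\frac{\sin\xi x}\xi\,e^{-\xi^2/2}\,d\xi.$$
Subtract the same identity at $x/s$ and take expectations. This gives
$$R_t=r_t-\int_0^\infty\omega(\xi)\operatorname{Im}\rho_t(\xi)\,d\xi,\qquad\text{where }r_t=R(W_t/s).\tag{6}$$

Let $J=\int\omega\sqrt\eta\,d\xi$. We have $\int\omega=\pi^{-1}\log s$ and $\sqrt\eta\le K^{-1/4}+(\xi\gamma/\sqrt n)^{1/5}$. Since $\xi^{-4/5}e^{-\xi^2/2}$ is integrable,
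$$J\le c\big[K^{-1/4}\log(\gamma K)+(\gamma^2/n)^{1/10}\big].\tag{7}$$
By the Cauchy–Schwarz inequality and (5),
$$\frac1K\sum_t\Big(\int\omega\,|p_t-\rho_t|\Big)^2\le\frac JK\sum_t\int\frac{\omega\,|p_t-\rho_t|^2}{\sqrt\eta}\le cHJ^2+\frac{2J}K\sum_t\int\frac{\omega\,d_t}{\sqrt\eta}.$$
The last sum is a martingale. Because $\eta\ge K^{-1/2}$, its increments are at most $4\sqrt KJ$ in absolute value. By Azuma's inequality, with probability at least $1-\delta$ the last term is at most $8J^2\sqrt{2\log(1/\delta)}$. The left-hand side is then at most $cHJ^2$.

*Step 4: the coarse term.* The recursion for $\hat r_t$ is that of Step 1 with one coordinate, the constant feature 1, step size $K^{-1/2}$ and observations $\bar\Phi(M_{t,t+1}/s)$. Apply (4) to the whole window with comparator $r_n$. We have
$$|r_t-r_n|\le\frac{\|W_t-W_n\|}s\le\frac{\bar\beta}{\gamma K}.$$
Azuma's inequality then gives $\frac1K\sum_t(\hat r_t-r_t)^2\le cH/\sqrt K$ with probability at least $1-\delta$. Together with (6), (7) and Step 3, this proves the theorem. ∎

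### 4.4 Proof of Corollary 5

Adding a convex $C$-Lipschitz function to a 1-strongly convex function moves the minimizer by at most $C$. So $\beta_n\le C$, which gives (a).

For (b), nonnegativity of the loss and strong convexity give
$$F_{t+1}(W_{t+1})\ge F_t(W_{t+1})\ge F_t(W_t)+\tfrac12\|W_{t+1}-W_t\|^2.$$
Summing over the window, $n\bar\beta^2\le2F_{2n-1}(0)\le4Cn$. Now apply Theorem 3. ∎

## 5 Discussion

Stability of the weight vector makes the training error accurate when $\gamma=o(1)$. It makes the risk observable, at most sample sizes, exactly when $\gamma=o(\sqrt n)$. Between the two thresholds an algorithm can overfit and defeat cross-validation, and still certify its own risk.

We have not determined the distribution-free threshold at one prescribed sample size. Theorems 2 and 4 place it between $\sqrt{\log n}$ and $n^{1/4}$. We do not claim that the exponent $1/5$ in Theorem 3 is optimal. The constants have not been optimized, and the estimators have not been tested numerically.

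## A Proof of Lemma 6

Let $\mathcal G$ consist of the finite sums $g=\sum_l\alpha_lf_{u_l}$ with complex coefficients satisfying $\sum_l|\alpha_l|(\ell+\|u_l\|)\le1$. We first show that, with probability at least $1-\delta$,
$$\sup_{g\in\mathcal G}\,(P-P_n)|g|\le\frac{80}{\sqrt n}.\tag{8}$$

Fix the sample, take independent random signs $\epsilon_j$, and put
$$Q(r)=\sup_{\|u\|\le r}\Big|\frac1n\sum_j\epsilon_jf_u(V_j)\Big|.$$
The contraction inequality, applied to $\cos-1$ and $\sin$, gives $\mathbb EQ(r)\le(1+4r)/\sqrt n$. One sign changes $Q(r)$ by at most $2/n$, so $\operatorname{Var}Q(r)\le1/n$. Splitting $\mathcal H$ into dyadic shells and using $\ell\ge1$, we obtain
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_j\epsilon_jg(V_j)\Big|\le\mathbb E\sup_{l\ge0}2^{1-l}Q(2^l)\le\frac{10}{\sqrt n}+\sum_{l\ge0}\frac{2^{1-l}}{\sqrt n}=\frac{14}{\sqrt n}.$$

The modulus is 1-Lipschitz on $\mathbb R^2$. By the vector contraction inequality (Maurer, 2016), the Rademacher average of $\{|g|\}$ is at most $\sqrt2$ times the sum of those of $\{\operatorname{Re}g\}$ and $\{\operatorname{Im}g\}$. Symmetrization then bounds the expectation of the left-hand side of (8) by $56\sqrt2/\sqrt n$. Since $|g|\le1/\ell$, McDiarmid's inequality adds at most $1/\sqrt{2n}$ with probability at least $1-\delta$. This proves (8).

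The rest is a separation argument of the kind used for dense model theorems (Gowers, 2010). Assume (8). Fix $w_0$ and finitely many points $w_1,\dots,w_q$, and put $\varepsilon_l=80(\|w_l-w_0\|+\ell)/\sqrt n$.

Because $f_{w_l}=f_{w_0}f_{w_l-w_0}$ and $|f_{w_0}|=1$, we have
$$\Big|\sum_l\alpha_lf_{w_l}\Big|=\Big|\sum_l\alpha_lf_{w_l-w_0}\Big|.$$
So (8) and homogeneity give, for every $\alpha\in\mathbb C^q$,
$$\operatorname{Re}\sum_l\alpha_lPf_{w_l}\le P\Big|\sum_l\alpha_lf_{w_l}\Big|\le P_n\Big|\sum_l\alpha_lf_{w_l}\Big|+\sum_l|\alpha_l|\varepsilon_l.$$
The right-hand side is the maximum of $\operatorname{Re}\sum_l\alpha_lz_l$ over the compact convex set
$$\Big\{z\in\mathbb C^q:\ z_l=\frac1n\sum_jh_jf_{w_l}(V_j)+\zeta_l,\ \ h\in\mathbb D^n,\ \ |\zeta_l|\le\varepsilon_l\Big\}.$$
Hence this set contains $(Pf_{w_l})_{l\le q}$. Every finite family of the required inequalities therefore has a solution in $\mathbb D^n$. By compactness, they all have a common solution. ∎

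## B Proof of Theorem 4

We take $\sigma=1$ and may assume $T\in[0,1]$. In each case we draw $P$ at random and bound the average error from below.

All labels are $+1$, and $P$ is uniform on a large finite population. Terms $o(1)$ tend to zero in probability as the population grows, with the other parameters fixed. They do not depend on $T$, so the population size can be fixed before $T$ is chosen. The probability that a member is sampled twice also tends to zero, and we argue on the event that none is.

We use the following fact twice. *The law of an orthogonally invariant random tuple of vectors is determined by the law of its Gram matrix.* Indeed, two tuples with the same Gram matrix differ by an orthogonal map.

### B.1 Messages readable by a set of examples

Suppose each member $j$ of the population has a unit feature vector $v_j$, and each nonempty set $J$ of members has a message in $\mathbb R^D$. We hide the messages in the inputs by additive secret sharing. Encryption plays a related role in Hardt and Ullman (2014).

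Encode each message in the torus $(\mathbb R/\mathbb Z)^D$ by applying $\bar\Phi$ to its coordinates. Independently for each $J$, draw shares $(a_{J,j})_{j\in J}$ uniformly, subject to their sum being this code. The input of member $j$ is $x_j=(j,v_j,(a_{J,j})_{J\ni j})$, and $\varphi(x_j)=v_j$.

A list of examples with index set $J$ *decodes* the message of $J$ by adding its shares. Decoding returns zero if the list is empty, if an index repeats, or if the result violates the norm constraints given below. It is therefore defined on all lists, without reference to $P$.

Any proper subset of the shares of a message is uniform and independent of that message. Consequently, a sample with index set $J$ can be simulated from its indices, its feature vectors, and the messages of the subsets of $J$.

### B.2 Part (a)

Let $\theta_0,\dots,\theta_N$ be a uniformly random orthonormal basis of $\mathbb R^{N+1}$, and let $\varepsilon$ be an independent fair sign. Put
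$$v_j=\frac{\theta_0+\sqrt n\,\theta_j}{\sqrt{n+1}}\quad(1\le j\le N),\qquad q_J=\varepsilon\,\frac{\sqrt n\,\theta_0-\sum_{j\in J}\theta_j}{\sqrt{2n}}\quad(|J|=n).$$
The message of $J$ is $q_J$ if $|J|=n$, and zero otherwise. The algorithm decodes a vector $q$ with $\|q\|\le1$ and outputs $\gamma q/2$. Thus $\beta_t\le\gamma$ for all $t$. Also $\lambda_1=(1+n/N)/(n+1)\le1/n$ for $N\ge n^2$.

The unit vector $q_J$ is orthogonal to $v_j$ for $j\in J$. So the Gram matrix of $((v_j)_{j\in J},q_J)$ does not depend on $\varepsilon$, and the sample is independent of $\varepsilon$.

For $j\notin J$ we have $\langle q_J,v_j\rangle=\varepsilon/\sqrt{2(n+1)}$. Hence
$$R_n=\bar\Phi\big(\varepsilon\gamma/\sqrt{8(n+1)}\big)+o(1).$$
The two possible values differ by at least $c'\kappa$, which proves (a).

### B.3 A block that hides a new sign at every sample size

Let $L=\lceil2n/k\rceil$ and $b=\sqrt{n/k}$. A *block* consists of:

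- a uniformly random subspace $E\subset\mathbb R^{8L}$ of dimension $4L$;
- vectors $u_1,\dots,u_N$ drawn independently and uniformly from the unit sphere of $E$;
- independent fair signs $s_1,\dots,s_L$;
- conditionally independent standard Gaussian vectors $\theta_1,\dots,\theta_L$, with $\theta_t$ in $E^\perp$ if $s_t=1$ and in $E$ if $s_t=-1$.

Its feature vectors are $v_j=(e+u_j)/\sqrt2$, where $e$ is an additional coordinate vector.

For a set $J$ of size $t$ with $1\le t\le L$, let $q_J$ be the normalized component of $\theta_t$ orthogonal to $(u_j)_{j\in J}$ and $\theta_1,\dots,\theta_{t-1}$. These are fewer than $2L$ vectors, each lying in $E$ or $E^\perp$. So $q_J$ is almost surely well defined, and it lies in the same one of these two subspaces as $\theta_t$.

*The sign $s_t$ is hidden from $J$.* Given all the signs, the tuple $((u_j)_{j\in J},\theta_1,\dots,\theta_{t-1},q_J)$ is orthogonally invariant. Its last entry is a unit vector orthogonal to the others, so the law of its Gram matrix does not involve $s_t$. The tuple is therefore independent of $s_t$. It determines the features of $J$ and every $q_{J'}$ with $J'\subset J$.

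*The sign $s_t$ affects the risk.* Let $\zeta$ be a coordinate of a uniform unit vector in $\mathbb R^{4L}$, and define
$$\Gamma=\mathbb E\,\bar\Phi(\kappa+\kappa b\zeta)-\bar\Phi(\kappa).$$
For $\nu\in\{-1,1\}$, the weight $\sqrt2\kappa(\nu e+bq_J)$ has margin $\kappa\nu+\kappa b\langle q_J,u_j\rangle$ on member $j$. For $j\notin J$, the inner products vanish if $s_t=1$ and are independent copies of $\zeta$ if $s_t=-1$. Using $\bar\Phi(-x)=1-\bar\Phi(x)$, the risk on the block is
$$\bar\Phi(\kappa\nu)+\nu\,\Gamma\,\frac{1-s_t}2+o(1).\tag{9}$$

To bound $\Gamma$, note that $\zeta$ is symmetric and
$$\frac{\bar\Phi(\kappa+x)+\bar\Phi(\kappa-x)}2-\bar\Phi(\kappa)=\phi(\kappa)\int_0^{|x|}e^{-y^2/2}\sinh(\kappa y)\,dy.$$
We have $\mathbb E\zeta^2=1/(4L)$, $\mathbb E\zeta^4\le3/(4L)^2$ and $L\le3b^2$. The Paley–Zygmund inequality gives $\Pr\{b|\zeta|\ge1/5\}\ge1/12$. Hence $\Gamma\ge c'\kappa^3$.

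### B.4 Parts (c) and (b)

For (c), use a single block with $k=1$ and messages $q_J$, set to zero when $|J|>L$. The algorithm decodes $q$ with $\|q\|\le1$ and outputs $\sqrt2\kappa(e+bq)$. Its sensitivity is at most $2\sqrt2\,\kappa\sqrt n$.

For each $t\le2n$, the sign $s_t$ is independent of $S_t$. By (9) with $\nu=1$, the expected error at time $t$ is at least $\Gamma/2-o(1)$. Averaging over the window and then choosing $P$ proves (c).

For (b), take $k$ independent blocks in mutually orthogonal spaces, and one more independent fair sign $\varepsilon$. Index the blocks by $a$, and write $J_a$ for the part of $J$ in block $a$. Call $J$ *regular* if $|J|=n$ and $1\le|J_a|\le L$ for all $a$.

The message of $J$ has two components. The first is $q_J$ if $J$ lies in one block and $|J|\le L$. The second is $\nu_J=(\varepsilon s_{a,|J_a|})_{a\le k}$ if $J$ is regular. In all other cases these components are zero.

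From the examples in block $a$ alone, the algorithm decodes a vector $q_a$ with $\|q_a\|\le1$. From the whole sample it decodes $\nu\in[-1,1]^k$. It outputs
$$\sqrt2\,\kappa\sum_{a\le k}(\nu_ae_a+bq_a),$$
with $q_a$ placed in the space of block $a$. Deleting or replacing an example changes at most two of the $q_a$. Since $k^2\le n$, the squared sensitivity is at most
$$2\kappa^2(4k+8b^2)\le24\kappa^2n/k.$$

The compression of $\Sigma$ to the orthogonal complement of $e_1,\dots,e_k$ has norm $1/(8kL)+o(1)$. So $\lambda_{k+1}\le1/n$ with probability tending to one. By Chernoff's bound, all block counts lie in $[1,L]$ with probability at least $1-2\sqrt n\,e^{-\sqrt n/3}\ge1/2$.

Condition on a regular index set $J$. By B.3, the signs $(s_{a,|J_a|})_a$ are uniform and jointly independent of $\varepsilon$, the observed features and the readable first components. The only readable nonzero second component is $\nu_J$, in which these signs mask $\varepsilon$. So the whole sample is independent of $\varepsilon$.

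Since $\nu_as_{a,|J_a|}=\varepsilon$, formula (9) gives
$$R_n=\frac1k\sum_{a\le k}\Big(\bar\Phi(\kappa\nu_a)+\frac{\nu_a\Gamma}2\Big)-\frac{\varepsilon\Gamma}2+o(1).$$
The first term is a function of the sample. Every estimator therefore has expected error at least $\Gamma/4-o(1)$. Discarding the distributions with $\lambda_{k+1}>1/n$ changes this by $o(1)$, and (b) follows. ∎
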